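\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MV}{\operatorname{MV}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Approximation Threshold for Aggregative Mean-Variance Team Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the global optimum of an aggregative mean-variance team stochastic game can be approached in polynomial time. The team has a fixed number of large agents and arbitrarily many heterogeneous small agents. Each controls its own finite Markov chain in a common uncontrolled environment. The common reward is a fixed, efficiently computable Lipschitz function of the large agents' outputs and the small agents' average output. For every such function and every risk weight, we define a constant $\Theta$ by a static extremal problem. We give a polynomial-time algorithm whose finite-memory policy is within $\Theta+\varepsilon$ of the global optimum, for each fixed $\varepsilon>0$ and without any mixing assumption. We prove that estimating the optimum from below with any additive loss smaller than $\Theta$ is NP-hard. For positive risk weights, we characterize the rewards with $\Theta=0$. For additive rewards with one large agent, we compute $\Theta$ explicitly and show that the same threshold holds when the agents' chains are completely independent.
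\end{abstract}

\section{Introduction}

Stochastic games (Shapley, 1953) describe several decision makers who jointly steer a Markov system. In a team stochastic game they receive the same reward. When the stability of this reward matters as well as its level, a natural objective is its long-run mean minus a multiple of its long-run variance. Hu and Xia (2025) call the resulting model a mean-variance team stochastic game (MV-TSG). Their motivating example is a group of microgrids that wants its total power exchange with the main grid to be both large and steady.

Hu and Xia develop a sequential policy iteration method, MV-MAPI, and prove that it reaches a first-order stationary point. They also give conditions for local optimality. Their experiments reach different local optima from different starting policies, and they leave global optimization as an open direction.

For a single decision maker, the variance-penalized problem goes back to Filar et al.\ (1989). The pseudo mean of Xia (2016) turns it into a one-parameter family of ordinary Markov decision processes (MDPs), which Xia and Ma (2023) search to find a global optimum. Applied to a team, this approach works on a joint state space that is exponential in the number of agents. Xia (2025) gives a decentralized local method for a different criterion, which separates across agents once the pseudo mean is fixed. The variance of a common reward does not separate in this way.

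Large teams have mostly been studied through limits and relaxations. Seguret et al.\ (2020) decompose convex aggregative control problems with independent noises. Bonnans et al.\ (2022) bound the loss from independent randomization when the cost is convex in the aggregate. Brown and Zhang (2022) develop Lagrangian and fluid relaxations for projects that share an exogenous Markov signal. Mean-field limits are available with a major agent (Cui et al., 2023) and with non-exchangeable agents under common noise (Mekkaoui and Pham, 2026). Closest to our algorithm, Anand et al.\ (2025) solve a subsampled team, for a discounted additive reward and local agents that share one model. On the negative side, exact optimization of coupled Markov chains is known to be intractable (Papadimitriou and Tsitsiklis, 1999). These results do not identify the best accuracy attainable in polynomial time.

In this paper, we identify that accuracy for \emph{aggregative} MV-TSGs. Each agent controls its own finite chain, and the chains may depend on a common uncontrolled environment. The reward is a fixed, efficiently computable Lipschitz function $\phi$ of the outputs of $k$ large agents and the average output of $n$ small agents. Here $k$ is fixed and $n$ is part of the input. The function $\phi$ need not be additive or concave, and all agents may differ.

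The paper makes three contributions. First, for every $\phi$ and every risk weight $\beta\ge0$, we define a constant $\Theta(\phi,\beta)$ that involves no dynamics. Every additive loss above $\Theta$ is attainable in polynomial time by a finite-memory policy (Theorem~\ref{thm:alg}). Estimating the optimum with any loss below $\Theta$ is NP-hard (Theorem~\ref{thm:hard}). Second, for $\beta>0$ we characterize the rewards with $\Theta=0$ (Theorem~\ref{thm:zero}). Unless $\mathrm P=\mathrm{NP}$, these are exactly the rewards that admit a polynomial-time approximation scheme. Third, we evaluate the threshold for additive rewards, exactly in several cases and within a factor of two in general (Theorem~\ref{thm:add}). With one large agent of weight $\rho$ and small agents of total weight $b$,
\[
\Theta=\beta\bigl[\rho^2-(\rho-b)_+^2\bigr].
\]
This threshold persists without any common environment (Theorem~\ref{thm:indep}), although the risk-neutral problem then splits into separate MDPs.

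Several ideas are borrowed. Besides the pseudo mean, subsampling and independent randomization, we use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). We move claims about a low-degree polynomial to a single random point, as in algebraic interactive proofs (Lund et al., 1992; Kalai and Raz, 2008; Raz, 2009). The constant $\Theta$ is a relative of the correlation gap of Agrawal et al.\ (2012). Turning the worst case of a rounding method into a matching hardness result follows the example of Raghavendra (2008), but we do not need the Unique Games Conjecture.

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:opt} defines the threshold and gives the algorithm. Section~\ref{sec:limits} presents the matching lower bound and the characterization. Section~\ref{sec:app} treats additive rewards, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

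\subsection{Notations}
We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. Norms are Euclidean, and $\F_q$ is the field with $q$ elements. The empty set has exactly one partition.

\section{Problem Setting}\label{sec:setting}

Fix integers $k\ge0$ and $p\ge1$, a rational $\beta\ge0$, the output space $Y=[-1,1]^p$, and a Lipschitz function $\phi:Y^k\times Y\to\mathbb R$. We assume that $\phi$ maps rational points to rational values computable in polynomial time. These objects define the problem and are not part of the input.

An instance has $N=k+n$ agents, with $n\ge1$. Agents $1,\dots,k$ are \emph{large}, and the others are \emph{small}. The state is $s=(w,x_1,\dots,x_N)$, where $w\in W$ is the environment and $x_i\in X_i$ is the local state of agent $i$. Agent $i$ chooses $a_i\in A_i$ and produces an output $y_i(w,x_i,a_i)\in Y$. The transitions and the common reward are
\begin{gather*}
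P(s'\mid s,a)=P_0(w'\mid w)\prod_{i=1}^N P_i(x_i'\mid w,x_i,a_i,w'),\\
r(s,a)=\phi(z,m),\qquad z=(y_1,\dots,y_k),\qquad m=\frac1n\sum_{i>k}y_i .
\end{gather*}
All state and action sets are finite. The input consists of the rational tables $P_0,P_i,y_i$ and an initial state. Its length is denoted by $L$.

A \emph{policy} $\sigma$ is a randomized finite-memory controller for the team. Unless stated otherwise, it may observe the whole state. Let $\mathcal D$ be the set of deterministic stationary joint policies. For a process $\xi_t$, write $\langle\xi\rangle=\lim_{T}T^{-1}\sum_{t<T}\E\,\xi_t$. This limit exists for every function of a finite Markov chain. The objective is
\[
J(\sigma)=\eta^\sigma-\beta\bigl\langle(r-\eta^\sigma)^2\bigr\rangle,
\qquad \eta^\sigma=\langle r\rangle,
\qquad J^*=\sup_\sigma J(\sigma).
\]
We call an instance \emph{ergodic} if every stationary policy induces an ergodic chain. This is the standing assumption of Hu and Xia (2025). Our algorithm does not need it, and our hard instances satisfy it.

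\begin{definition}[Loss]\label{def:loss}
An algorithm has loss $\Delta$ if, on every instance, it returns a number $\hat J\in[J^*-\Delta,J^*]$. It is constructive if it also returns a policy $\sigma$ with $J(\sigma)\ge\hat J$.
\end{definition}

Let $\Omega$ be an interval with integer endpoints that contains the range of $\phi$. For a pseudo mean $\omega\in\Omega$, put
\[
F_\omega=\phi-\beta(\phi-\omega)^2,\qquad J_\omega(\sigma)=\langle F_\omega(z,m)\rangle .
\]
Let $C$ be an integer that bounds the supremum norms and the Lipschitz constants of all the $F_\omega$. For a real random variable $R$, let $\MV(R)=\E R-\beta\Var R$. Every random vector $X\in Y^{k+1}$ satisfies
\begin{equation}\label{eq:pseudo}
\E F_\omega(X)=\MV(\phi(X))-\beta(\E\phi(X)-\omega)^2 .
\end{equation}
Hence $\MV(\phi(X))=\max_{\omega\in\Omega}\E F_\omega(X)$, and therefore
\begin{equation}\label{eq:lip}
|\MV(\phi(X))-\MV(\phi(X'))|\le C\,\E\|X-X'\| .
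\end{equation}

We use a standard fact about finite average-reward MDPs, including multichain ones. Some deterministic stationary policy is optimal among all history-dependent policies, and it can be computed with its value in polynomial time by linear programming (Puterman, 1994, Chapter~9). This gives the following known reformulation (Xia and Ma, 2023).

\begin{lemma}\label{lem:pseudo}
We have $J_\omega(\sigma)=J(\sigma)-\beta(\eta^\sigma-\omega)^2$ and $J^*=\max_{\omega\in\Omega}\max_{\mu\in\mathcal D}J_\omega(\mu)$. In particular, some $\mu^*\in\mathcal D$ attains $J^*$.
\end{lemma}
\begin{proof}
The identity follows by expanding the square. For any $\sigma$, take $\omega=\eta^\sigma$. Then $J(\sigma)=J_\omega(\sigma)\le\max_{\mu\in\mathcal D}J_\omega(\mu)\le\max_{\mu\in\mathcal D}J(\mu)$.
\end{proof}

\section{Global Policy Optimization}\label{sec:opt}

We first define the threshold and then give an algorithm that attains it up to any fixed $\varepsilon>0$.

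\subsection{Analysis of Decoupling}

The threshold measures what a team loses in a single period when it gives up coordination. Each small agent then acts separately, so the average output concentrates at its conditional mean. The large agents may split into whichever independent blocks serve the team best.

\begin{definition}[Decoupling Gap]\label{def:theta}
A test is a finitely supported random triple $(U,Z,M)$ with $Z\in Y^k$ and $M\in Y$. Put $\bar M=\E[M\mid U]$. For a partition $\Pi$ of $[k]$, generate $Z^\Pi$ as follows. Given $U$, its blocks $(Z^\Pi_i)_{i\in B}$, $B\in\Pi$, are independent, and each has the conditional law of $(Z_i)_{i\in B}$. Define
\begin{equation}\label{eq:theta}
\Theta=\Theta(\phi,\beta)=\sup_{(U,Z,M)}\Bigl\{\MV\bigl(\phi(Z,M)\bigr)-\max_\Pi\MV\bigl(\phi(Z^\Pi,\bar M)\bigr)\Bigr\}.
\end{equation}
The expression in braces is the gap of the test.
\end{definition}

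The variable $U$ represents public information. A constant test has gap zero, so $0\le\Theta\le2C$.

\subsection{Optimization Method}

Given a rational $\varepsilon\in(0,1)$, set $\delta=\varepsilon/5$. Let $K$ be the least positive integer with $C\sqrt{p/K}\le\delta$ and $\beta/K^2\le\delta$. Let $\Omega_K$ be the set of multiples of $1/K$ in $\Omega$.

A \emph{panel} is an ordered list $I$ of $K$ distinct small agents. Its MDP contains the environment, all large agents and the agents in $I$, with their given initial states. Its reward is $F_\omega(z,m_I)$, where $m_I$ is the average output of the agents in $I$.

Any member of this MDP can run it privately. The member uses its real local state for its own coordinate and simulates the other coordinates along the observed environment path. A group of members can do the same together.

\medskip
\noindent\textbf{Algorithm 1: Mean-variance panel optimization.}
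\begin{enumerate}
\item If $n<K$, solve the full MDP with reward $F_\omega$ for each $\omega\in\Omega_K$. Return the best policy found and its value $J$.
\item Otherwise, solve the MDP of every panel $I$ for every $\omega\in\Omega_K$. Let $V_{I,\omega}$ be its optimal average reward. Choose $\hat\omega$ to maximize $\E_I V_{I,\omega}$, where $I$ is uniform. Fix an optimal deterministic stationary policy $\nu_I$ for each pair $(I,\hat\omega)$. A \emph{run} means drawing a uniform panel $I$ at time zero and then following $\nu_I$.
\item For each partition $\Pi$ of $[k]$, define a team policy $\sigma_\Pi$. Each block of $\Pi$ performs one private run and plays its own coordinates. Each small agent $i$ draws $j\in[K]$ uniformly, and then a uniform panel $I$ whose $j$th entry is $i$. It privately follows $\nu_I$ and plays its own coordinate. Different blocks and small agents use independent randomness.
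\item Compute the long-run mean-variance $\tilde J_\Pi$ of $\phi(z,\tilde m)$. Here $z$ is generated as under $\sigma_\Pi$, and $\tilde m$ is the average of $m_I$ over $K$ further independent runs in the same environment.
\item Choose $\hat\Pi$ to maximize $\tilde J_\Pi$. Return $\sigma_{\hat\Pi}$ and $\hat J=\tilde J_{\hat\Pi}-2\delta$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Fix $k,p,\phi,\beta$ as in Section~\ref{sec:setting}. Algorithm~1 is deterministic and constructive, runs in time $L^{O(1/\varepsilon^4)}$, and has loss $\Theta+\varepsilon$. If $n\ge K$, each small agent observes only the environment and its own state during execution.
\end{theorem}

\begin{proof}
If $n<K$, Lemma~\ref{lem:pseudo} bounds the loss by $\beta/K^2\le\delta$. Assume $n\ge K$.

\emph{The panels nearly attain $J^*$.} A panel can simulate all missing agents and follow $\mu^*$. The resulting process of all $N$ agents has the same law for every $I$, so we may take it to be independent of $I$. Sampling without replacement gives $\E\|m_I-m\|^2\le p/K$ at every time. Using the grid point nearest to $\eta^{\mu^*}$, we obtain
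\begin{equation}\label{eq:relax}
\E_I V_{I,\hat\omega}\ge J^*-\beta/K^2-C\sqrt{p/K}\ge J^*-2\delta .
\end{equation}

\emph{Decoupling costs at most $\Theta$.} Fix $T$, and let $t$ be uniform on $\{0,\dots,T-1\}$, independently of everything else. Put $U=(t,w_0,\dots,w_t)$, and let $(Z,M)$ be the value of $(z,m_I)$ at time $t$ in one run. This triple is a test.

The environment is uncontrolled, so the private runs are independent given $U$. Thus, under $\sigma_\Pi$, the pair $(U,z_t)$ has the law of $(U,Z^\Pi)$. If a small agent is chosen uniformly, its pair $(j,I)$ is uniform over all positions and panels. Hence $\E[m_t\mid U]=\bar M$. Conditional independence now gives
\[
\E\|m_t-\bar M\|^2\le p/n\le p/K,\qquad \E\|\tilde m_t-\bar M\|^2\le p/K .
\]
By \eqref{eq:lip}, both $\MV(\phi(z_t,m_t))$ and $\MV(\phi(z_t,\tilde m_t))$ lie within $\delta$ of $\MV(\phi(Z^\Pi,\bar M))$. By \eqref{eq:pseudo} and \eqref{eq:theta},
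\[
\max_\Pi\MV(\phi(Z^\Pi,\bar M))\ge\E F_{\hat\omega}(Z,M)-\Theta .
\]
Let $T\to\infty$ and use \eqref{eq:relax}. We get $|J(\sigma_\Pi)-\tilde J_\Pi|\le2\delta$ for every $\Pi$, and $\tilde J_{\hat\Pi}\ge J^*-\Theta-3\delta$. Therefore
\[
J^*\ge J(\sigma_{\hat\Pi})\ge\hat J\ge J^*-\Theta-5\delta .
\]

\emph{Running time.} Steps 1 and 2 solve $L^{O(k+K)}$ MDPs of size $L^{O(k+K)}$. Step 4 enumerates at most $n^{K(k+K)}$ choices of panels. For each choice, it computes the first two long-run moments on a Markov chain of size $L^{O((k+K)^2)}$ by linear algebra, and it then averages these moments. Since $k$ is fixed and $K=O(1/\varepsilon^2)$, the bound follows.
\end{proof}

The algorithm does not need to know $\Theta$. It also avoids the non-stationarity caused by simultaneous policy updates, because no panel MDP depends on the solution of another.

\section{Limits of Global Optimization}\label{sec:limits}

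We now show that no polynomial-time method has a smaller worst-case loss than $\Theta$, unless $\mathrm P=\mathrm{NP}$. We then determine when this loss vanishes.

\subsection{An Agreement Protocol}

A Label Cover instance consists of a loopless directed multigraph $(V,E)$ and a nonempty relation $R_e\subseteq[Q]^2$ for each edge. A labeling $\lambda:V\to[Q]$ satisfies $e=(u,v)$ if $(\lambda(u),\lambda(v))\in R_e$. The PCP and parallel repetition theorems give the following result (Arora et al., 1998; Raz, 1998). For every $s>0$ there is a constant $Q$ for which it is NP-hard to distinguish
\begin{itemize}
\item YES instances, in which some labeling satisfies every edge, from
\item NO instances, in which every labeling satisfies at most a fraction $s$ of the edges.
\end{itemize}

Let $1/\gamma$ be a positive integer, and take $s=\gamma^3/4$. Choose integers $h\ge2$ and $d\ge1$ with $h^d\ge|V|$. Let $q$ be the least prime above $\max(Q,2dh/\gamma^2)$. Regard the labels as elements of $\F_q$, and the vertices as distinct points of $\{0,\dots,h-1\}^d\subset\F_q^d$.

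In the \emph{agreement protocol}, each edge $e=(u,v)$ holds two registers $(\alpha,\alpha')$ and starts by choosing them in $R_e$. In round $j=1,\dots,d$, it chooses two polynomials $g,g'\in\F_q[X]$ of degree less than $h$. Then a uniform challenge $c_j\in\F_q$ is announced to all edges, and the registers become
\begin{equation}\label{eq:update}
\alpha\leftarrow\alpha+g(c_j)-g(u_j),\qquad \alpha'\leftarrow\alpha'+g'(c_j)-g'(v_j).
\end{equation}
The challenges $c=(c_1,\dots,c_d)$ are independent. A \emph{strategy} fixes the initial registers of every edge and specifies its polynomials in round $j$ as functions of $c_1,\dots,c_{j-1}$.

\begin{lemma}\label{lem:agree}
For a YES instance, there are a strategy and a function $y:\F_q^d\to\F_q$ such that every register always ends at $y(c)$. For a NO instance, under every strategy and for every function $y:\F_q^d\to\F_q$, the expected fraction of edges whose two registers end at $y(c)$ is at most $2\gamma$.
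\end{lemma}

The proof is in Appendix~\ref{app:agree}. The lemma says that it is hard to tell whether all agents can agree on a value or hardly any can. This remains so when they see one another's states.

\subsection{The Matching Lower Bound}

We use the final value as a key to a public random table. Agents with the same key read the same sample of a test, and agents with different keys read independent samples. The YES and NO cases then reproduce the two terms of \eqref{eq:theta}. The details are in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix $k,p,\phi,\beta$ as in Section~\ref{sec:setting}, and let $0\le\Delta<\Theta$. If a deterministic polynomial-time algorithm has loss $\Delta$, then $\mathrm P=\mathrm{NP}$. This holds even on ergodic instances in which each agent has only $(\log n)^{O(1)}$ local states and actions.
\end{theorem}

\begin{remark}
Definition~\ref{def:loss} asks for a number because long-run averages ignore transients. A controller with a large memory could begin with an exhaustive search at no cost. Stationary policies cannot do this in our instances, whose local states are cleared in every period. The value of such a policy can be estimated within $O(\gamma)$ by simulating single periods. Thus a polynomial-time algorithm that only returns a circuit for a stationary policy with $J\ge J^*-\Delta$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
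\end{remark}

\subsection{Analysis of Games with Zero Threshold}

Unless $\mathrm P=\mathrm{NP}$, Theorems~\ref{thm:alg} and~\ref{thm:hard} show that every positive loss is attainable in polynomial time exactly when $\Theta=0$. The next theorem describes this case. Its proof is in Appendix~\ref{app:zero}.

\begin{theorem}\label{thm:zero}
Let $\beta>0$. Then $\Theta(\phi,\beta)=0$ if and only if one of the following holds:
\begin{itemize}
\item $\phi(z,m)$ does not depend on $m$;
\item $\phi(z,m)$ does not depend on $z$, and $\phi-\beta(\phi-\omega)^2$ is concave for every $\omega$ in the range of $\phi$.
\end{itemize}
\end{theorem}

In particular, under any positive risk weight, every reward that depends on both kinds of agents has a positive threshold.

Equilibrium conditions give no comparable global guarantee, even when $\Theta=0$. The following example is proved in Appendix~\ref{app:bad}.

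\begin{proposition}\label{prop:bad}
Let $k=0$, $p=1$, $\phi(m)=m$ and $\beta=1$, so that $\Theta=0$. For every rational $\theta\in(0,1)$ and every $n>5/(1-\theta^2)$, some ergodic instance has a strict Nash equilibrium $\mu$ in stationary policies with $J(\mu)\le J^*-\theta^2$. Every unilateral change of action has negative advantage at $\mu$, so MV-MAPI stops there.
\end{proposition}

\section{Applications in Energy Management}\label{sec:app}

In the microgrid model of Hu and Xia (2025), a local state records generation, load and stored energy. The common reward is the sum of the net exchanges. After scaling each output to $[-1,1]$, a system with $k$ large plants and many small units has reward
\begin{equation}\label{eq:add}
\phi(z,m)=\sum_{i=1}^k\rho_i z_i+bm,\qquad \rho_i>0,\quad b>0 .
\end{equation}
The environment can represent shared weather. Define
\[
H_b(x)=x^2-(|x|-b)_+^2,\qquad \rho=\Bigl(\sum_{i=1}^k\rho_i^2\Bigr)^{1/2}.
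\]

\begin{theorem}\label{thm:add}
For the reward \eqref{eq:add} and independent uniform signs $\epsilon_1,\dots,\epsilon_k$,
\[
\tfrac12\beta H_b(\rho)\le\beta\,\E H_b\Bigl(\sum_i\rho_i\epsilon_i\Bigr)\le\Theta\le\beta H_b(\rho).
\]
In particular, $\Theta=0$ if $k=0$, $\Theta=\beta H_b(\rho_1)$ if $k=1$, and $\Theta=\beta\sum_i\rho_i^2$ if $b\ge\sum_i\rho_i$.
\end{theorem}

\begin{proof}
For a test, put $S_B=\sum_{i\in B}\rho_iZ_i$ and $S=S_{[k]}$. Decoupling preserves the conditional mean of the reward given $U$. By the law of total variance, the gap equals
\[
\beta\Bigl\{\min_\Pi\sum_{B\in\Pi}\E\Var(S_B\mid U)-\E\Var(S+bM\mid U)\Bigr\}.
\]
Let $v=(\E\Var(S\mid U))^{1/2}$. The coarsest and finest partitions bound the first term by $\min(v,\rho)^2$. Since $\E\Var(M\mid U)\le1$, the triangle inequality in $L^2$ bounds the second term below by $(v-b)_+^2$. The function $\min(v,\rho)^2-(v-b)_+^2$ is largest at $v=\rho$. This proves the upper bound.

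For the lower bound, take $U$ constant and $Z_i=\epsilon_i$, and let $-bM$ be the projection of $S$ onto $[-b,b]$. Every partition gives the first term $\rho^2$, so the gap is $\beta\,\E H_b(S)$.

Finally, $H_b$ is even and convex, and $H_b(x)/x^2$ is nonincreasing for $x>0$. The inequality $\E|S|\ge\rho/\sqrt2$ (Szarek, 1976) therefore gives $\E H_b(S)\ge H_b(\rho/\sqrt2)\ge H_b(\rho)/2$. In the three special cases, $\E H_b(S)=H_b(\rho)$.
\end{proof}

The microgrids of Hu and Xia evolve independently given their actions, which corresponds to $|W|=1$. With one large agent, this restriction does not lower the threshold. The proof is in Appendix~\ref{app:indep}.

\begin{theorem}\label{thm:indep}
Let $k=1$ and $\phi(z,m)=\rho z+bm$, with rational $\rho,b,\beta>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm has a constant loss $\Delta<\beta H_b(\rho)$, even on ergodic instances with $|W|=1$.
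\end{theorem}

On these instances, suppose that each agent ignores risk and maximizes its own mean output with a local stationary policy. This maximizes $\eta$. By independence, the variance is at most $\rho^2+b^2/n$, so the loss is at most $\beta(\rho^2+b^2/n)$. If $b\ge\rho$, this tends to the threshold $\beta\rho^2$ as $n\to\infty$. In that regime, \emph{ignoring risk has asymptotically the best worst-case additive guarantee available in polynomial time}, unless $\mathrm P=\mathrm{NP}$.

Our lower bounds concern general local chains. They do not assert hardness for the particular battery dynamics in the experiments of Hu and Xia.

\section{Conclusion}\label{sec:concl}

For aggregative MV-TSGs with a fixed number of large agents and an uncontrolled environment, the decoupling gap is the boundary of polynomial-time global optimization, unless $\mathrm P=\mathrm{NP}$. Panels of constant size approach this boundary regardless of team size and mixing time. For additive rewards and $\beta>0$, the gap is positive exactly when large agents operate alongside the small ones.

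Two questions remain. One is whether efficiently computable stationary policies attain the same threshold, since our policies use memory to simulate teammates. The other is whether the special structure of storage dynamics permits a smaller loss.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. (2012). Price of correlations in stochastic optimization. \emph{Operations Research}, 60(1).

Anand, E., Karmarkar, I., and Qu, G. (2025). Mean-field sampling for cooperative multi-agent reinforcement learning. \emph{NeurIPS}. arXiv:2412.00661.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3).

Bonnans, J. F., Liu, K., Oudjane, N., Pfeiffer, L., and Wan, C. (2022). Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

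Brown, D. B. and Zhang, J. (2022). Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. \emph{Operations Research}, 70(5).

Cui, K., Fabian, C., Tahir, A., and Koeppl, H. (2023). Major-minor mean field multi-agent reinforcement learning. arXiv:2303.10665.

Filar, J. A., Kallenberg, L. C. M., and Lee, H.-M. (1989). Variance-penalized Markov decision processes. \emph{Mathematics of Operations Research}, 14(1).

Hu, J. and Xia, L. (2025). Policy optimization and multi-agent reinforcement learning for mean-variance team stochastic games. arXiv:2503.22779.

Kalai, Y. T. and Raz, R. (2008). Interactive PCP. \emph{ICALP}.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39(4).

Mekkaoui, S. and Pham, H. (2026). Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009.

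Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24(2).

Puterman, M. L. (1994). \emph{Markov Decision Processes}. Wiley.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? \emph{STOC}.

Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3).

Raz, R. (2009). Quantum information and the PCP theorem. \emph{Algorithmica}, 55(3).

Seguret, A., Alasseur, C., Bonnans, J. F., De Paola, A., Oudjane, N., and Trovato, V. (2020). Decomposition of high dimensional aggregative stochastic control problems. arXiv:2008.09827.

Shapley, L. S. (1953). Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10).

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58(2).

Xia, L. (2016). Optimization of Markov decision processes under the variance criterion. \emph{Automatica}, 73.

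Xia, L. (2025). Team variance optimization of $n$-player stochastic games with separately controlled chains. arXiv:2507.22335.

Xia, L. and Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:agree}}\label{app:agree}

Suppose that $\lambda$ satisfies every edge. By interpolation, it extends to a polynomial $y:\F_q^d\to\F_q$ of degree less than $h$ in each variable. Start each register belonging to a vertex $v$ at $\lambda(v)$. In round $j$, use
\[
g(X)=y(c_1,\dots,c_{j-1},X,v_{j+1},\dots,v_d).
\]
By induction, the register equals $y(c_1,\dots,c_j,v_{j+1},\dots,v_d)$ after round $j$. It therefore ends at $y(c)$.

Now take a NO instance and any function $y$. A \emph{$v$-plan} consists of an initial value and a rule for choosing the polynomials of one register belonging to $v$, as functions of earlier challenges.

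Two $v$-plans with different initial values end at the same value with probability at most $d(h-1)/q<\gamma^2/2$. Indeed, suppose that their values differ before round $j$. By \eqref{eq:update}, their difference after that round is a polynomial in $c_j$ of degree less than $h$. This polynomial is nonzero at $c_j=v_j$, so it has at most $h-1$ roots.

Let $\mathcal L_v$ be the set of labels from which some $v$-plan ends at $y(c)$ with probability at least $\gamma$. We claim that $|\mathcal L_v|<2/\gamma$. Otherwise, choose $l=2/\gamma$ such plans with distinct initial values. The Bonferroni inequality gives the contradiction
\[
1\ge l\gamma-\binom l2\frac{\gamma^2}{2}>1 .
\]

Fix a strategy. Call an edge \emph{heavy} if both its registers end at $y(c)$ with probability at least $\gamma$. The initial pair of a heavy edge $e=(u,v)$ lies in $R_e\cap(\mathcal L_u\times\mathcal L_v)$. Label each vertex independently and uniformly from its list, using any label if the list is empty. Each heavy edge is satisfied with probability at least $\gamma^2/4$. Hence the fraction of heavy edges is at most $4s/\gamma^2=\gamma$. The remaining edges contribute at most $\gamma$ to the expected fraction in the lemma. \qed

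\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\emph{Choice of a test.} Fix a test for which
\[
J_1=\MV(\phi(Z,M)),\qquad J_0=\max_\Pi\MV(\phi(Z^\Pi,\bar M))
\]
satisfy $J_1-J_0>\Delta$. Both quantities are continuous in the law of $U$, the conditional probabilities and the support points. We may therefore assume that $U$ has positive rational probabilities, that the support points are rational, and that the conditional probabilities are multiples of $2^{-\ell}$ for some $\ell$. We can then write
\[
Z_i=\psi_i(U,\zeta)\quad(i\in[k]),\qquad M=\psi_0(U,\zeta),
\]
where $\zeta$ is uniform on $\{0,1\}^\ell$ and independent of $U$. Choose $\gamma$, with $1/\gamma$ an integer, so small that
\begin{equation}\label{eq:gamma}
8C\gamma+C\sqrt{2p\gamma}<J_1-J_0-\Delta .
\end{equation}
All these choices are constants of the reduction.

\emph{The game.} Take a Label Cover instance without isolated vertices. Use the agreement protocol with $h=2$ and $d=\lceil\log_2|V|\rceil$, so that $q=O(\log|V|)$. There is one small agent for each edge. Put $T=(d+2)/\gamma$.

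The environment consists of a clock that counts modulo $T$ and three variables drawn afresh and independently at every step. These are a uniform element of $\F_q$, a copy of $U$, and a uniformly random function $\xi:\F_q\to\{0,1\}^\ell$. There are only $2^{\ell q}=|V|^{O(1)}$ such functions.

The state of a small agent is its pair of registers. At clock $0$ it selects a pair in $R_e$. At clock $j\in[d]$ it selects its two polynomials. Its registers are then updated by \eqref{eq:update}, where $c_j$ is the field element in the \emph{next} environment state. At later clocks its registers do not change. An action that is invalid at the current clock is treated as a fixed valid action.

A large agent has state and action set $\F_q$, and its next state is its current action. As an exception to these rules, the transition out of clock $T-1$ sets all local states to zero.

A large agent $i$ in state $\alpha$ outputs $\psi_i(U,\xi(\alpha))$. A small agent in state $(\alpha,\alpha')$ outputs $\psi_0(U,\xi(\alpha))$ if $\alpha=\alpha'$. Otherwise it outputs $\bar M$, which is a function of $U$ with values in $Y$.

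Finally, we add disturbances. At each transition, the clock and each local state are independently replaced by uniform values with probability $\tau=\gamma/((N+1)T)$. The transition kernel has the required product form, and all its entries are positive. Hence the instance is ergodic. It has polynomial size, and its local state and action sets have size $(\log n)^{O(1)}$.

\emph{Good times.} Call a time \emph{good} if the clock shows some $j\ge d+2$ and the preceding $j+1$ transitions contain no disturbance. The limiting law of the clock is uniform. The long-run probability of a good time is therefore at least
\[
\Bigl(1-\frac{d+2}{T}\Bigr)\bigl(1-(N+1)T\tau\bigr)\ge1-2\gamma .
\]
Goodness depends only on the clock and the disturbances, which are independent of the fresh draws. At a good time, the registers hold the outcome of an undisturbed execution of the protocol. Moreover, all local states are independent of the current pair $(U,\xi)$.

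\emph{YES instances.} The team remembers the challenges of the current period and follows the first strategy in Lemma~\ref{lem:agree}. From clock $d+1$ onward, every large agent plays $y(c)$. At a good time all agents read the same entry $\xi(y(c))$, so $(z,m)$ has the law of $(Z,M)$. Take $\omega=\E\phi(Z,M)$. Since $|F_\omega|\le C$ and $|J_1|\le C$,
\begin{equation}\label{eq:yes}
J^*\ge J_1-4C\gamma .
\end{equation}

\emph{NO instances.} Fix $\mu\in\mathcal D$ and $\omega\in\Omega$, and consider a good time. Let $\pi_\alpha$ be the fraction of small agents in state $(\alpha,\alpha)$.

Condition on all disturbances and on all fresh draws other than the $d$ challenges of this period. The policy then defines a strategy in the protocol. Apply Lemma~\ref{lem:agree} with $y(c)$ equal to a maximizer of $\pi_\alpha$, and average over the conditioning. This gives $\E\max_\alpha\pi_\alpha\le2\gamma$.

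Next condition on the local states and on $U$. We have
\[
m-\bar M=\sum_\alpha\pi_\alpha\bigl(\psi_0(U,\xi(\alpha))-\bar M\bigr),
\]
and the summands are independent and centered. Thus
\[
\E\|m-\bar M\|^2\le p\,\E\sum_\alpha\pi_\alpha^2\le2p\gamma .
\]
Group the large agents by equal local states, and call this partition $\Pi$. Given the local states, $(U,z)$ has the law of $(U,Z^\Pi)$. By \eqref{eq:pseudo}, $\E F_\omega(z,\bar M)\le J_0$. At a good time we therefore have $\E F_\omega(z,m)\le J_0+C\sqrt{2p\gamma}$. Including the other times and applying Lemma~\ref{lem:pseudo},
\begin{equation}\label{eq:no}
J^*\le J_0+C\sqrt{2p\gamma}+4C\gamma .
\end{equation}

By \eqref{eq:gamma}, the bounds \eqref{eq:yes} and \eqref{eq:no} differ by more than $\Delta$. An algorithm with loss $\Delta$ would decide Label Cover by comparing its answer with a fixed rational number. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

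If $\phi$ does not depend on $m$, the coarsest partition preserves the law of the reward. Hence $\Theta=0$. In the second case of the theorem, take $\omega=\E\phi(M)$. This lies in the range of $\phi$, because that range is an interval. Jensen's inequality gives
\[
\MV(\phi(M))=\E F_\omega(M)\le\E F_\omega(\bar M)\le\MV(\phi(\bar M)),
\]
so again $\Theta=0$.

Conversely, suppose that $\Theta=0$, and fix any $\omega=\phi(z^0,m^0)$. Let $(Z',M')$ be finitely supported, with at most one of $Z'_1,\dots,Z'_k$ nonconstant. Form a test as follows. With probability $1-t$, set $U=0$ and $(Z,M)=(z^0,m^0)$. With probability $t$, set $U=1$ and $(Z,M)=(Z',M')$.

For every $\Pi$, the pair $(U,Z^\Pi)$ has the law of $(U,Z)$. Both rewards in \eqref{eq:theta} have mean $\omega+O(t)$. By \eqref{eq:pseudo}, the gap is
\[
t\bigl[\E F_\omega(Z',M')-\E F_\omega(Z',\E M')\bigr]+O(t^2).
\]
Letting $t\downarrow0$ yields
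\begin{equation}\label{eq:jensen}
\E F_\omega(Z',M')\le\E F_\omega(Z',\E M').
\end{equation}
Taking $Z'$ constant shows that $F_\omega$ is concave in $m$.

Next let $z,z'\in Y^k$ differ for just one agent. Let $m$ be an interior point at which both $F_\omega(z,\cdot)$ and $F_\omega(z',\cdot)$ are differentiable. Apply \eqref{eq:jensen} to the equally likely points $(z,m+v)$ and $(z',m-v)$, and let $v\to0$ along arbitrary directions. The two gradients at $m$ must coincide. Thus the Lipschitz function $F_\omega(z,\cdot)-F_\omega(z',\cdot)$ has zero gradient almost everywhere, and it is constant. Changing one agent at a time extends this conclusion to all $z,z'$. Hence $F_\omega$ is separable, that is, a function of $z$ plus a function of $m$.

If $\phi$ is constant, the first case of the theorem holds. Otherwise its range contains two values of $\omega$. Since
\[
F_\omega=(1+2\beta\omega)\phi-\beta\phi^2-\beta\omega^2
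\]
and $\beta>0$, both $\phi$ and $\phi^2$ are separable. Write $\phi(z,m)=\phi_1(z)+\phi_2(m)$. The mixed second difference of $\phi^2$ vanishes, so
\[
(\phi_1(z)-\phi_1(z'))(\phi_2(m)-\phi_2(m'))=0
\]
for all $z,z',m,m'$. Therefore $\phi_1$ or $\phi_2$ is constant. Together with the concavity already proved, this gives one of the two cases. \qed

\subsection{Proof of Proposition~\ref{prop:bad}}\label{app:bad}

The environment is a fresh uniform sign $w$ at every step. Let $X_i=A_i=\{0,\theta,1\}$ and $y_i=wa_i$. The next local state is $a_i$ with probability $1-\tau$, and is uniform otherwise. For $\tau>0$, all transition probabilities are positive.

Under $\mu$, every agent plays $\theta$ if all local states are equal, and plays $1$ otherwise. Since $w$ is independent of the local states, $\eta^\mu=0$ and $J(\mu)\le-\theta^2$. Playing $0$ throughout shows that $J^*\ge0$.

Consider the advantage function of $\mu$ for the reward $F_0=r-r^2$, first with $\tau=0$. A unilateral change of action raises the current reward $F_0$ by at most $3/n$. It also makes the next local states unequal, which lowers the next expected reward by $1-\theta^2$. Later rewards are unaffected. Its advantage is therefore less than $-2/n$.

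At $\tau=0$ the chain of $\mu$ has a single aperiodic recurrent class, so its bias function is continuous in $\tau$ there. Choose a rational $\tau>0$ for which every unilateral change still has advantage less than $-1/n$.

Let $\mu'$ be a different stationary policy obtained by a unilateral deviation. Let $\kappa>0$ be its stationary probability of departing from the action prescribed by $\mu$. Then $|\eta^{\mu'}|\le\kappa/n$. In an ergodic MDP, a difference of average rewards equals the expected advantage under the new stationary law. With Lemma~\ref{lem:pseudo}, this gives
\[
J(\mu')-J(\mu)=J_0(\mu')-J_0(\mu)+(\eta^{\mu'})^2<-\kappa/n+\kappa^2/n^2\le0 ,
\]
where $J_0$ denotes $J_\omega$ at $\omega=0$. \qed

\subsection{Proof of Theorem~\ref{thm:indep}}\label{app:indep}

The large agent will generate the challenges. A small agent can cancel its output only by entering those same challenges at the correct times. Throughout this proof, constants in $O(\gamma)$ depend only on $\rho,b,\beta$.

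\emph{Parameters.} Use the agreement protocol with
\[
h=\max\bigl(2,\lceil\sqrt{\log_2|V|}\,\rceil\bigr),\qquad d=\lceil\log|V|/\log h\rceil .
\]
For fixed $\gamma$ we have $q=O(dh)=h^{O(1)}$. Hence $q^d$ and $q^{2h}$ are polynomial in $|V|$. A \emph{key} is a pair $(c,\alpha)\in\F_q^d\times\F_q$. There are $S=q^{d+1}$ keys. Put $\Lambda=9S^2/\gamma^4$ and $T=2d+2+\Lambda$. Then $\Lambda/T\ge1-\gamma$.

\emph{Words with small correlations.} We assign to each key $\kappa$ a word $\chi_\kappa\in\{-1,1\}^\Lambda$, extended by zero outside $[\Lambda]$, such that
\begin{equation}\label{eq:code}
\Bigl|\sum_t\chi_\kappa(t)\Bigr|\le\gamma\Lambda,\qquad
\Bigl|\sum_t\chi_\kappa(t)\chi_{\kappa'}(t+l)\Bigr|\le\gamma\Lambda
\quad\text{unless }\kappa=\kappa'\text{ and }l=0 .
\end{equation}
To construct the words, first choose all their entries independently at random. Each nonempty sum in \eqref{eq:code} is then a sum of at most $\Lambda$ independent uniform signs. For $\kappa=\kappa'$ this holds because the pairs $\{t,t+l\}$ form a forest. Each sum thus has fourth moment at most $3\Lambda^2$.

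There are at most $3S^2\Lambda$ such sums. Their fourth powers have total expectation at most $9S^2\Lambda^3=(\gamma\Lambda)^4$. This total is an explicit polynomial of degree at most eight in the entries. Fixing the entries one at a time, without increasing its conditional expectation, produces the words in deterministic polynomial time.

\emph{The game.} Every agent has its own clock in $\{0,\dots,T-1\}$. The clock of the large agent advances modulo $T$. There is one small agent for each edge, and its clock does the same, except that it may wait at $0$. The agents store the following choices in their local states.
\begin{itemize}
\item On leaving clock $0$, a small agent chooses its registers in $R_e$.
\item At clock $2j-1$, for $j\in[d]$, a small agent chooses two polynomials. At its own clock $2j-1$, the large agent's transition draws a uniform $c_j\in\F_q$.
\item At clock $2j$, a small agent chooses a value $c_j'\in\F_q$ and applies \eqref{eq:update} with $c_j'$ as the challenge.
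\item At clock $2d+1$, the large agent chooses $\alpha_0\in\F_q$.
\end{itemize}
During its last $\Lambda$ clock values, the large agent outputs the word $\chi_{(c,\alpha_0)}$. During its own last $\Lambda$ clock values, a small agent outputs $-\min(1,\rho/b)\,\chi_{(c',\alpha)}$ if its registers are $(\alpha,\alpha)$. All other outputs are zero.

At each transition, each local state is independently replaced by a uniform state with probability $\tau=\gamma/(2NT)$. The instance has $|W|=1$, has polynomial size, and is ergodic.

\emph{The mean is small.} Apart from an initial segment, an agent's output sequence consists of zeros, scaled complete words, and at most $2\Lambda$ further entries per disturbance of that agent. By \eqref{eq:code}, its long-run mean has absolute value at most $\gamma+2\Lambda\tau\le2\gamma$. Every policy therefore satisfies
\begin{equation}\label{eq:second}
J=-\beta\langle r^2\rangle+O(\gamma).
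\end{equation}

Call a cycle of the large agent, starting with clock $0$ at time $t_0$, \emph{good} if no agent is disturbed between $t_0-T$ and $t_0+T$. Its last $\Lambda$ steps form its \emph{window}. The large agent's clock is uncontrolled and has uniform limiting law. Hence the windows of good cycles have expected long-run density at least $(1-2NT\tau)\Lambda/T\ge1-2\gamma$.

\emph{YES instances.} A small agent at clock $0$ waits until the large agent's clock is also $0$. It then follows the strategy in Lemma~\ref{lem:agree} and enters the true challenges, which it can observe. The large agent chooses $\alpha_0=y(c)$. All clocks agree in a good cycle, so $r^2=(\rho-b)_+^2$ throughout its window. By \eqref{eq:second},
\[
J^*\ge-\beta(\rho-b)_+^2-O(\gamma).
\]

\emph{NO instances.} Fix $\mu\in\mathcal D$ and a good cycle. Condition on all disturbances and on the history up to $t_0$. The only remaining randomness in the cycle is $c$, and $\alpha_0=y(c)$ for some function $y$.

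Say that a small agent \emph{matches} if it plays a word with the large agent's key, starting at the first step of the window. Such an agent must have left clock $0$ at time $t_0$. It therefore chose its polynomials for round $j$ before $c_j$ was drawn.

For every agent that leaves clock $0$ at $t_0$, consider the registers obtained from its actual initial pair and polynomials by using the true challenges. For the other agents, choose arbitrary valid plans. Together these form a strategy in the protocol. A matching agent has $c'=c$, so both of these registers end at $y(c)$. By Lemma~\ref{lem:agree}, the expected fraction of matching agents is at most $2\gamma$.

Within the window, a nonmatching agent outputs zeros and at most two scaled, shifted words, truncated at the window's ends. By \eqref{eq:code}, its inner product with the large agent's word is at least $-2\gamma\Lambda$. For a matching agent the inner product is at least $-\Lambda$. The expected average of $zm$ over the window is thus at least $-4\gamma$. Since $r^2\ge\rho^2+2\rho b\,zm$ there, \eqref{eq:second} and Lemma~\ref{lem:pseudo} give
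\[
J^*\le-\beta\rho^2+O(\gamma).
\]

The two cases differ by at least $\beta H_b(\rho)-O(\gamma)$, which exceeds $\Delta$ when $\gamma$ is small enough. \qed

\end{document}
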